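\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{The Exact Price of Margin for the\\ Perceptron Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine exactly how many classical perceptron updates are needed in an incremental setting to keep more than a fraction $f$ of the maximum margin $\gamma$. The answer is given by a scalar recursion which at $f=0$ reduces to Novikoff's bound $K=R^2/\gamma^2$. A simple misclassification condition attains it, and one fixed sequence of patterns forces it on every algorithm, whatever its memory, randomness or knowledge of the future. The number is asymptotic to $K/(1-2f)$ for $f<1/2$, to $K\ln K$ for $f=1/2$ and to a multiple of $K^{1/(2-2f)}$ for $f>1/2$. One half is therefore a threshold of the update rule itself. The Perceptron with margin is asymptotically optimal below it and the Margitron has the optimal exponent above it. We also find what prior knowledge of the margin is worth and how much weight shrinking is needed to move the threshold.
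\end{abstract}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\gd}{\gamma_{\rm d}}
\newcommand{\gb}{\bar\gamma}

\section{Introduction}
Large margins are sought because they come with guarantees of generalisation \cite{Vap}, and the Perceptron \cite{Ros} is valued because it learns by nothing more than adding patterns to its weight vector. As long as only separation is required the cost of this update is completely understood. For patterns of length at most $R$ and margin $\gamma$, Novikoff's bound of $K=R^2/\gamma^2$ updates \cite{Nov} is attained on orthogonal patterns.

Much less is known once a fraction $f$ of the maximum margin is required. The Perceptron with margin \cite{DH,KM} guarantees any $f<1/2$ with $O(K)$ updates. ROMMA \cite{LL} and ALMA \cite{Gen} guarantee any $f<1$ with $O(K)$ updates, but they alter the update. Panagiotakopoulos and Tsampouka \cite{PT08} asked whether $1/2$ can be exceeded without altering it and answered affirmatively with the Margitron. Their bound on the number of updates, however, grows roughly like $K^{1/(2-2f)}$ unless a parameter is tuned to the unknown margin. Their later Perceptron with Dynamic Margin (PDM) \cite{PT11} uses a quite different condition and meets the same exponent. Its bounds are of order $K$, $K\ln K$ and $K^{1/(2-2f)}$ for $f$ below, at and above $1/2$. All of these are upper bounds for particular algorithms. The lower bounds of which we are aware, whether they come from sparsity \cite{GJ} or from oracle models \cite{KS}, are only linear in $K$.

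This leaves open whether $1/2$ marks a real limitation of the perceptron update or a shortcoming of the conditions and analyses tried so far. We settle the question by computing the minimax number of updates exactly, for every $f$ and every $K$, over all ways of deciding when to update and on which pattern. As $K\to\infty$ this number is asymptotic to
\begin{equation}
\label{three}
\frac{K}{1-2f}\quad (f<\tfrac12)\;,\qquad K\ln K\quad (f=\tfrac12)\;,\qquad C_fK^{\frac{1}{2(1-f)}}\quad (f>\tfrac12)\enspace,
\end{equation}
with $0<C_f<\infty$. Keeping $99\%$ of the margin, for instance, takes of the order of $(R/\gamma)^{100}$ updates in the worst case, against $(R/\gamma)^2$ when the update is unrestricted. It follows that the limiting fractions proved in \cite{PT08} for the Perceptron with margin and for the Margitrons that surpass it are their true worst-case values. The logarithm in the bound for the tuned Margitron turns out to be necessary as well.

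The obstruction extends to arbitrary nonnegative learning rates, and hence to gradient descent without weight decay on any nonincreasing loss. On a growing training set every such method must inflate its weight vector by a factor $(R/\gamma)^{f/(1-f)-o(1)}$ in the worst case. This differs from the slow convergence of the margin established for particular losses on a fixed training set \cite{Sou,Nac}, which larger steps can cure.

The setting and the optimal algorithm are described in Sect.~2. In Sect.~3 we prove the exact bound and derive its consequences. Other update rules are treated in Sect.~4, and Sect.~5 concludes.

\section{The Incremental Setting and the Optimal Algorithm}

As in \cite{PT08} the patterns $\vec y_k$ are augmented and the negatively labelled ones are reflected. They are vectors of a real Hilbert space, and the maximum directional margin of a finite set $S$ of them is
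\[
\gd(S)=\max_{\|\vec u\|=1}\;\min_{\vec y\in S}\;\vec u\cdot\vec y\enspace.
\]
All sets considered are separable, i.e.\ $\gd(S)>0$. We choose units such that the bound $R$ on the lengths of the patterns is $1$. Throughout, $0\le f<1$, $\delta\equiv1-f$ and $K\equiv\gamma^{-2}$.

The patterns arrive one at a time and $S_k=\{\vec y_1,\dots,\vec y_k\}$. The weight vector $\vec a$ starts at $\vec 0$. During \emph{stage} $k$, which begins when $\vec y_k$ arrives, an algorithm may perform any finite number of classical updates
\begin{equation}
\label{update}
\vec a\leftarrow\vec a+\vec y_i\enspace,\qquad i\le k\enspace.
\end{equation}
Nothing is assumed about how these are chosen. The algorithm may store all patterns, toss coins and even be told the whole sequence in advance. Given $0<\gb\le1$, we say that it \emph{maintains the fraction $f$} if at the end of every stage $k$
\begin{equation}
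\label{goal}
\vec a\cdot\vec y_i>f\,\|\vec a\|\min\{\gb,\gd(S_k)\}\qquad\mbox{for all } i\le k\enspace.
\end{equation}
The number $\gb$ represents a prior estimate of the margin, beyond which the algorithm need not aim. The main case is $\gb=1$, in which there is no such estimate. For $0<\gamma\le\gb$ let $N_f(\gamma,\gb)$ be the least number of updates with which some algorithm maintains the fraction $f$ on every sequence of margin at least $\gamma$. The guarantees of \cite{PT08,PT11} hold for every order of presentation, so those algorithms fit this definition by cycling through $S_k$ until convergence. Remark~\ref{orders} transfers our lower bound to cyclic and to random presentation of a fixed set.

A planar example shows where the difficulty lies. Let $f=\cos\varphi$ with $0<\varphi<\pi/6$, and let the $\vec y_k$ point alternately along two unit vectors at an angle $3\varphi$, with $\|\vec y_k\|=(\cos3\varphi)^{k-1}$. Then $\gd(S_k)=\|\vec y_k\|$, so $\vec a$ must come within an angle $\varphi$ of $\vec y_k$. Its coefficient on the current unit vector must therefore be at least $\sin2\varphi/\sin\varphi=2f$ times its coefficient on the other one. Coefficients never decrease, so $(2f)^{k-1}$ updates are needed. This is a power of $1/\gd(S_k)$ whose exponent behaves like $(\ln 2)/(9\delta)$ as $\delta\to0$. Old updates can only be outweighed, and the cost of outweighing them compounds.

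We now describe the algorithm that will prove optimal. Let $\Gamma(\vec m,\vec y)$ be the distance from the origin to the segment joining $\vec m$ and $\vec y$. The first update uses $\vec y_1$. After $t\ge1$ updates, with weight vector $\vec a_t$, a pattern $\vec y$ is misclassified and triggers (\ref{update}) if
\begin{equation}
\label{cond}
\vec a_t\cdot\vec y\le f\,\|\vec a_t\|\min\{\gb,\Gamma(\vec a_t/t,\vec y)\}\enspace.
\end{equation}
A stage ends when no pattern received so far is misclassified. For $\gb=1$ this is the condition of PDM \cite{PT11} with its upper bound $\|\vec a_t\|/t$ on the margin tightened by the line search of Gilbert's algorithm \cite{Gil}. It involves only $t$, $\|\vec a_t\|$, $\|\vec y\|$ and $\vec a_t\cdot\vec y$, and it requires no knowledge of $\gamma$.

The number of updates is expressed through the function
\[
\Phi(x,\mu)=\frac{x}{\mu}-\sqrt{(1-x^2)(x^{-2}-\mu^{-2})}\enspace,\qquad 0<x\le\mu\le1\enspace.
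\]
It is continuous, strictly decreasing in $\mu$, and strictly increasing in $x$ from $-\infty$ to $1$. Hence $\Phi(x,\mu)=f$ has a unique solution $x=g(\mu)\in(0,\mu)$, and $g$ is increasing. Starting from $r_0=0$, $r_1=1$ and $\gamma_1=\gb$ we define for $t\ge1$
\begin{equation}
\label{rec}
\mu_t=\frac{r_t}{t}\;,\qquad \gamma_{t+1}=\min\{\gb,g(\mu_t)\}\;,\qquad r_{t+1}^2=r_t^2+2f\gamma_{t+1}r_t+1\enspace.
\end{equation}
Since $r_t<r_{t+1}\le r_t+1$ we have $0<\mu_t\le1$, and the recursion is well defined.

\section{Theoretical Analysis}

\begin{lemma}
\label{step}
{\rm(a)} With $c=g(\mu)/\mu$ it holds that
\begin{equation}
\label{gid}
g(\mu)^{-2}-\mu^{-2}=1-2fc+f^2\enspace,\qquad 1-g(\mu)^2\le c^2<1\enspace.
\end{equation}
{\rm(b)} Let $\|\vec m\|=\mu\le1$, $\|\vec y\|\le1$ and $\Gamma=\Gamma(\vec m,\vec y)>0$. If $\vec m\cdot\vec y\le f\mu\Gamma$ then $\Gamma\le g(\mu)$.
\end{lemma}
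\begin{proof}
Write $g=g(\mu)$, so that $g^{-2}-\mu^{-2}=(1-c^2)/g^2$. The equation $\Phi(g,\mu)=f$ gives $c\ge f$ and $(c-f)^2=(1-c^2)/g^2-(1-c^2)$. Therefore $(1-c^2)/g^2=1-2fc+f^2\le1$, which is (a).

For (b) let $\vec v$ be the unit vector pointing to the point of the segment nearest to the origin. Then $\vec y\cdot\vec v\ge\Gamma$ and $c'\equiv\vec m\cdot\vec v/\mu\ge\Gamma/\mu$. Splitting both vectors along $\vec v$ and orthogonally to it we get
\[
f\Gamma\ge\frac{\vec m\cdot\vec y}{\mu}\ge\Gamma c'-\sqrt{(1-\Gamma^2)(1-c'^2)}\ge\Gamma\,\Phi(\Gamma,\mu)\enspace.
\]
Thus $\Phi(\Gamma,\mu)\le f$, i.e.\ $\Gamma\le g(\mu)$. \qed
\end{proof}

\begin{lemma}
\label{mono}
The sequences $\mu_t$ and $\gamma_t$ are nonincreasing, $\mu_t=O(t^{-\alpha})$ for some $\alpha>0$ depending on $f$, and for all $t\ge1$
\begin{equation}
\label{star}
r_t^2\ge t+(t-1)f\gamma_{t+1}r_t\enspace.
\end{equation}
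\end{lemma}
\begin{proof}
Suppose that $\mu_1\ge\dots\ge\mu_t$, which is trivial for $t=1$. Then $\gamma_1\ge\dots\ge\gamma_{t+1}$ and
\[
r_t^2=t+2f\sum_{j=1}^{t-1}\gamma_{j+1}\,j\mu_j\ge t+f\gamma_{t+1}\mu_t\,t(t-1)\enspace,
\]
which is (\ref{star}). We use (\ref{star}) divided by $t$ to bound the term $1$ in (\ref{rec}). Together with $f\gamma_{t+1}\le r_t/t$ this gives
\[
r_{t+1}^2\le r_t^2+\frac{r_t^2}{t}+\frac{t+1}{t}f\gamma_{t+1}r_t\le\frac{(t+1)^2}{t^2}\,r_t^2\enspace.
\]
Hence $\mu_{t+1}\le\mu_t$, which completes the induction. Finally, iterating $r_{t+1}^2\le(1+2f/t)r_t^2+1$ yields $r_t^2\le e^2\sum_{j=1}^t(t/j)^{2f}$. The decay of $\mu_t$ follows because $f<1$. \qed
\end{proof}

The next lemma builds the hard sequence. Each new pattern is placed on the threshold of the sum of its predecessors, which defeats an algorithm that uses every pattern once. To defeat all other algorithms too, we arrange that older patterns score at least as high against this sum as newer ones. Spending an update early will then never help.

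\begin{lemma}
\label{seq}
There are unit vectors $\vec y_k,\vec u_k$ $(k\ge1)$ such that, with $\vec s_0=\vec 0$ and $\vec s_k=\vec y_1+\dots+\vec y_k$, the following hold for every $k\ge1$.
\begin{enumerate}
\item[\rm(i)] $\vec y_i\cdot\vec u_k=\gamma_k$ for all $i\le k$.
\item[\rm(ii)] $\vec y_k\cdot\vec s_{k-1}=f\gamma_kr_{k-1}$ and $\|\vec s_k\|=r_k$.
\item[\rm(iii)] $\vec y_1\cdot\vec s_k\ge\vec y_2\cdot\vec s_k\ge\dots\ge\vec y_k\cdot\vec s_k$.
\item[\rm(iv)] If $t=k-1\ge1$ there is $\lambda_k\ge0$ such that for all $i\le t$
\[
\vec y_i\cdot\vec y_k=f\gamma_k\frac{\vec y_i\cdot\vec s_t}{r_t}+\lambda_k\Bigl(\frac{r_t^2}{t}-\vec y_i\cdot\vec s_t\Bigr)\enspace.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take any unit vectors with $\vec y_1\cdot\vec u_1=\gb$. Suppose that the construction has been carried out up to $t\ge1$ and let $k=t+1$. Choose orthonormal vectors $\vec e,\vec e'$ orthogonal to all vectors constructed so far, and set
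\[
\vec u_k=\frac{\gamma_k}{\gamma_t}\,\vec u_t+\sqrt{1-\gamma_k^2/\gamma_t^2}\;\vec e\enspace,\qquad \vec z=\vec s_t-t\gamma_k\vec u_k\enspace.
\]
Then $\vec y_i\cdot\vec u_k=\gamma_k$ for $i\le t$. Consequently $\vec z$ is orthogonal to $\vec u_k$, and $Z\equiv\|\vec z\|^2=r_t^2-t^2\gamma_k^2$ is positive since $\gamma_k<\mu_t$. The new pattern is
\begin{equation}
\label{newy}
\vec y_k=\gamma_k\vec u_k-\theta\vec z+\sqrt{1-\gamma_k^2-\theta^2Z}\;\vec e'\enspace,\qquad \theta=\frac{t\gamma_k^2-f\gamma_kr_t}{Z}\enspace.
\end{equation}
For this to make sense we need
\begin{equation}
\label{fits}
\theta^2Z\le1-\gamma_k^2\enspace.
\end{equation}
With $c=\gamma_k/\mu_t$ inequality (\ref{fits}) reads $\gamma_k|c-f|\le\sqrt{(1-\gamma_k^2)(1-c^2)}$. For $c\ge f$ this is the statement $\Phi(\gamma_k,\mu_t)\le f$, which holds since $\gamma_k\le g(\mu_t)$. For $c<f$ we use $\gamma_k\le c$, so that the r.h.s.\ is at least $1-c^2\ge f-c$.

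Thus $\vec y_k$ is a unit vector and (i) holds. Moreover $\vec y_k\cdot\vec s_t=t\gamma_k^2-\theta Z=f\gamma_kr_t$, which with (\ref{rec}) gives (ii). For $i\le t$
\begin{equation}
\label{affine}
\vec y_i\cdot\vec y_k=\gamma_k^2-\theta\,(\vec y_i\cdot\vec s_t-t\gamma_k^2)\enspace.
\end{equation}
The r.h.s.\ is an affine function of $\vec y_i\cdot\vec s_t$ which has slope $-\theta$ and takes the value $f\gamma_kr_t/t$ at $r_t^2/t$. This is (iv) with
\[
\lambda_k=\theta+\frac{f\gamma_k}{r_t}=\frac{t\gamma_k^2(1-fc)}{Z}\ge0\enspace.
\]

To prove (iii) we first show that $\theta\le1$. If $\theta>1$ then $Z<\theta Z<\theta^2Z\le1-\gamma_k^2$. Substituting the values of $Z$ and $\theta Z$ gives
\[
r_t^2+f\gamma_kr_t<t(t+1)\gamma_k^2\qquad\mbox{and}\qquad(t+1)\gamma_k^2<1+f\gamma_kr_t\enspace,
\]
which together contradict (\ref{star}). By (\ref{affine}), then, $\vec y_i\cdot\vec s_k$ is for $i\le t$ an affine function of $\vec y_i\cdot\vec s_t$ with slope $1-\theta\ge0$, and the first $t$ scores keep their order.

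It remains to compare the last two scores. The numbers $\vec y_i\cdot\vec s_t$ with $i\le t$ add up to $r_t^2$ and $\vec y_t\cdot\vec s_t$ is the smallest of them, so $\vec y_t\cdot\vec s_t\le r_t^2/t$. Also $\vec y_t\cdot\vec s_t=r_t^2-\vec s_{t-1}\cdot\vec s_t\ge r_t(r_t-r_{t-1})$. Hence (iv) gives $\vec y_t\cdot\vec y_k\ge f\gamma_k(r_t-r_{t-1})$. Using $\gamma_t\ge\gamma_k$ we conclude that
\[
\vec y_t\cdot\vec s_k=f\gamma_tr_{t-1}+1+\vec y_t\cdot\vec y_k\ge f\gamma_kr_t+1=\vec y_k\cdot\vec s_k\enspace,
\]
which completes (iii). \qed
\end{proof}

\begin{theorem}
\label{exact}
For all $0\le f<1$ and $0<\gamma\le\gb\le1$
\begin{equation}
\label{N}
N_f(\gamma,\gb)=\max\{k:\gamma_k\ge\gamma\}\enspace.
\end{equation}
The algorithm with condition {\rm(\ref{cond})} never makes more updates, whatever the order of presentation. On the sequence of Lemma~\ref{seq} every algorithm that maintains the fraction $f$ has made at least $k$ updates by the end of stage $k$, for every $k$.
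\end{theorem}
\begin{proof}
The maximum in (\ref{N}) exists by Lemma~\ref{mono}. Consider the algorithm with condition (\ref{cond}) during stage $k$ of a sequence of margin at least $\gamma$. The segment joining $\vec a_t/t$ to a pattern $\vec y\in S_k$ lies in the convex hull of $S_k$, so $\Gamma\equiv\Gamma(\vec a_t/t,\vec y)\ge\gd(S_k)\ge\gamma$. In particular (\ref{goal}) holds once no pattern is misclassified. Suppose that $\|\vec a_t\|\le r_t$, as is the case for $t=1$, and that $\vec y$ triggers update number $t+1$. Lemma~\ref{step}(b) gives $\Gamma\le g(\|\vec a_t\|/t)\le g(\mu_t)$, and therefore
\[
\gamma\le\min\{\gb,\Gamma\}\le\gamma_{t+1}\enspace,\qquad \|\vec a_{t+1}\|^2\le r_t^2+2f\gamma_{t+1}r_t+1=r_{t+1}^2\enspace.
\]
By induction, update number $j$ can occur only if $\gamma_j\ge\gamma$. This proves the upper bound.

For the lower bound run any algorithm that maintains the fraction $f$ on the sequence of Lemma~\ref{seq}. Stage 1 contains an update because $\vec a=\vec 0$ violates (\ref{goal}). Suppose that at least $j$ updates have been made by the end of stage $j$ for every $j\le t$, but only $t$ by the end of stage $k=t+1$. Update number $j$ was made no later than stage $j$, so it used a pattern $\vec y_{i_j}$ with $i_j\le j$. By (iii) the weight vector at the end of stage $k$ satisfies
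\[
\vec a\cdot\vec s_t=\sum_{j=1}^t\vec y_{i_j}\cdot\vec s_t\ge\sum_{j=1}^t\vec y_j\cdot\vec s_t=r_t^2\enspace.
\]
Summing (iv) over $i=i_1,\dots,i_t$ we obtain
\[
\vec a\cdot\vec y_k=f\gamma_k\frac{\vec a\cdot\vec s_t}{r_t}+\lambda_k(r_t^2-\vec a\cdot\vec s_t)\le f\gamma_k\|\vec a\|\enspace.
\]
Since $\gamma_k\le\gb$ by definition and $\gamma_k\le\gd(S_k)$ by (i), this contradicts (\ref{goal}). So the first $k$ patterns, whose margin is at least $\gamma_k$, force $k$ updates. \qed
\end{proof}

\begin{remark}
For $f=0$ and $\gb=1$ we have $r_t^2=t$, and (\ref{gid}) gives $\gamma_k^{-2}=k$. Theorem~\ref{exact} then becomes Novikoff's theorem together with its tightness, $N_0(\gamma,1)=\lfloor K\rfloor$.
\end{remark}

\begin{remark}
\label{orders}
The lower bound also holds for a fixed training set, provided that the algorithm is not told when it has seen all of it.

Consider first a deterministic algorithm which converges to a vector obeying (\ref{goal}) under cyclic presentation of any list, with repetitions allowed. Let $L_0$ be empty. Given $L_{k-1}$, append $\vec y_k$ to it, cycle through the result until convergence, and let $L_k$ record the presentations made. Each $L_k$ extends $L_{k-1}$, so the first epoch on $L_k$ passes through stages $1,\dots,k$ and contains at least $k$ updates.

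Consider next a possibly randomised algorithm which, under independent sampling from any finitely supported separable distribution, almost surely obeys (\ref{goal}) for the support from some time on. Let $p<1$. Suppose that under a distribution with support $S_k$ it passes through stages $1,\dots,k$ within $n_k$ draws with probability larger than $p$. This remains true if $\vec y_{k+1}$ is given a small enough mass, and the assumed convergence then supplies $n_{k+1}$. By induction some distribution on $S_k$ forces $k$ updates with probability larger than $p$.
\end{remark}

\begin{theorem}
\label{phase}
For fixed $f$ and $K\to\infty$ the number $N_f(\gamma,1)$ is asymptotic to the expression in {\rm(\ref{three})}.
\end{theorem}
\begin{proof}
Let $c_t=\gamma_{t+1}/\mu_t$ and $\Pi_t=\prod_{j=1}^{t-1}(1+2fc_j/j)$. The recursion (\ref{rec}) and its solution are
\begin{equation}
\label{lin}
r_{t+1}^2=\Bigl(1+\frac{2fc_t}{t}\Bigr)r_t^2+1\enspace,\qquad r_t^2=\sum_{j=1}^t\frac{\Pi_t}{\Pi_j}\enspace.
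\end{equation}
For $\gb=1$ we have $\gamma_{t+1}=g(\mu_t)$, so $0<1-c_t\le\mu_t^2=O(t^{-2\alpha})$ by (\ref{gid}) and Lemma~\ref{mono}. Hence $\ln\Pi_t-2f\ln t$ converges. It follows from (\ref{lin}) that $r_t^2$ is asymptotic to $t/(1-2f)$, to $t\ln t$ or to $Bt^{2f}$ with $0<B<\infty$, according as $f$ is smaller than, equal to or larger than $1/2$.

Now $N=N_f(\gamma,1)$ tends to infinity and satisfies $\gamma_{N+1}<\gamma\le\gamma_N$. Since $\gamma_{t+1}\sim r_t/t$ we get $K\sim N^2/r_N^2$. In the three cases this reads $K\sim(1-2f)N$, $K\sim N/\ln N$ and $K\sim N^{2(1-f)}/B$. Solving for $N$ gives (\ref{three}). \qed
\end{proof}

We can now place the algorithms of \cite{PT08}. The $t$-margitron updates when $\vec a_t\cdot\vec y\le bt^{1-\epsilon}$ and the $\ell$-margitron when $\vec a_t\cdot\vec y\le b\|\vec a_t\|^{1-\epsilon}$. For $\epsilon=1$ both are the Perceptron with margin. Fix $0<\epsilon\le1$, and let $f_*=1-\epsilon/2$ for the former and $f_*=(1+\epsilon)^{-1}$ for the latter. By Theorems 1 and 2 of \cite{PT08} they guarantee a fraction which is independent of the data and tends to $f_*$ as $b\to\infty$. For fixed $b$ they make $O(K^{1/(2-2f_*)}\ln K)$ updates. For $\epsilon=1$ the fraction is $b/(1+2b)$ and the number of updates is at most $(1+2b)K$.

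\begin{corollary}
\label{marg}
For each $0<f<1/2$ the Perceptron with margin $b=f/(1-2f)$ is asymptotically minimax optimal, including the constant. For $0<\epsilon\le1$ the supremum over $b$ of the fraction that the $t$- or the $\ell$-margitron guarantees on all datasets is exactly $f_*$. No algorithm with the classical update guarantees $f_*$ with a power of $K$ smaller than $1/(2-2f_*)$.
\end{corollary}
\begin{proof}
For the stated $b$ we have $(1+2b)K=K/(1-2f)$. If some $b$ guaranteed a fraction exceeding some $f>f_*\ge1/2$, Theorem~\ref{phase} would force of the order of $K^{1/(2-2f)}$ updates, contradicting the bound just quoted. The last statement is Theorem~\ref{phase} applied with $f$ tending to $f_*$ from below. \qed
\end{proof}

Theorem 4 of \cite{PT08} shows that the $\ell$-margitron reaches the fraction $1-\delta$ within $O(K\delta^{-1}\ln\delta^{-1})$ updates if $b$ is tuned to the margin. Its proof uses only that the margin is at least the value to which $b$ is tuned, so it bounds $N_f(\gamma,\gamma)$. The next theorem shows that the logarithm cannot be removed. It also gives the cost of an inexact estimate.

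\begin{theorem}
\label{known}
Let $0<f<1$ and let $x_f$ be the positive root of
\begin{equation}
\label{root}
2f(1-f)x=\ln(1+2fx)\enspace.
\end{equation}
Then $N_f(\gamma,\gamma)\sim x_fK$ as $\gamma\to0$, and $x_f\sim(2\delta)^{-1}\ln\delta^{-1}$ as $\delta\to0$. If $f\ge3/4$ and $\gamma\to0$ with $\kappa=\gb/\gamma\ge1$ fixed, then
\begin{equation}
\label{mis}
(1-o(1))\,\kappa^{1/\delta}\le\frac{N_f(\gamma,\gb)}{x_f\gb^{-2}}\le(e+o(1))\,\kappa^{1/\delta}\enspace.
\end{equation}
\end{theorem}
\begin{proof}
The function
\[
H(x)=\int_0^x\frac{2\xi\,d\xi}{1+2f\xi}=\frac{x}{f}-\frac{\ln(1+2fx)}{2f^2}
\]
is strictly convex, and $H(x)/x$ increases from $0$ to $1/f$. Equation (\ref{root}) says $H(x)=x$ and thus has exactly one positive root. From $2f\le\ln\frac{1+f}{1-f}$ we get $H(1/\delta)\le1/\delta$, so $x_f\ge1/\delta$. The number $\xi=2fx_f$ solves $\delta\xi=\ln(1+\xi)$, which gives the behaviour as $\delta\to0$.

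Let $n=N_f(\gb,\gb)$, the last index with $\gamma_n=\gb$, and let $\rho_t=\gb r_t$. For $0\le t<n$ we have $\rho_{t+1}^2-\rho_t^2=\gb^2(1+2f\rho_t)$ and $0<\rho_{t+1}-\rho_t\le\gb$. Hence
\[
\frac{\gb^2}{1+2\gb}\le H(\rho_{t+1})-H(\rho_t)\le\gb^2\enspace,
\]
and $H(\rho_n)\sim n\gb^2$ as $\gb\to0$. On the other hand, Lemma~\ref{seq} gives $r_n\ge\vec s_n\cdot\vec u_n=n\gb$, while $g(\mu_n)<\gb$ and (\ref{gid}) give $\mu_n\le\gb/\sqrt{1-\gb^2}$. So $\mu_n\sim\gb$ and $\rho_n\sim n\gb^2$. Therefore $H(\rho_n)/\rho_n\to1$, which forces $\rho_n\to x_f$ and $n\gb^2\to x_f$.

For $t\ge n$ we have $\gamma_{t+1}=g(\mu_t)<\gb$, so (\ref{lin}) holds with $1-\gb^2\le c_t\le1$. Fix $\tau\ge1$ and let $t=\lfloor\tau n\rfloor$. As $\gb\to0$ we have $\Pi_t/\Pi_j\sim(t/j)^{2f}$ uniformly in $n\le j\le t$, and $r_n^2\sim nx_f$. Solving (\ref{lin}) from time $n$ onwards gives
\[
r_t^2\sim n\tau^{2f}(x_f+I)\enspace,\qquad\frac{\gamma_{t+1}^2}{\gb^2}\to\tau^{-2\delta}\Bigl(1+\frac{I}{x_f}\Bigr)\enspace,\qquad I\equiv\int_1^\tau\xi^{-2f}d\xi\enspace.
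\]
For $f\ge3/4$ we have $0\le I/x_f\le2\delta$, so the limit lies between $\tau^{-2\delta}$ and $(e/\tau)^{2\delta}$. It exceeds $\kappa^{-2}$ if $\tau<\kappa^{1/\delta}$ and is below $\kappa^{-2}$ if $\tau>e\kappa^{1/\delta}$. On account of (\ref{N}) this proves (\ref{mis}). \qed
\end{proof}

\begin{remark}
\label{runs}
By (\ref{mis}) an estimate of the margin is as good as exact knowledge, up to a constant factor, when its relative error is $O(\delta)$. Beyond that the cost is exponential in $\delta^{-1}\ln\kappa$. The growing sensitivity to $b$ noted in \cite{PT08} is therefore unavoidable. The successive runnings proposed there refine the estimate together with the accuracy. They escape Theorem~\ref{phase} because they restart on a training set that is known to be complete, a situation to which our lower bounds do not apply.
\end{remark}

\section{Beyond the Classical Update}

From now on $\gb=1$. Call an algorithm \emph{additive} if its updates are $\vec a\leftarrow\vec a+\eta\vec y_i$ with freely chosen $\eta\ge0$, and let $T$ be the sum of the coefficients used so far. Gradient descent from $\vec 0$ on a sum of nonincreasing losses of the scores $\vec a\cdot\vec y_i$ is additive. This is so for any step sizes, batches and momentum, as long as there is no weight decay and no restart. The exponent $1/\delta$ persists in this generality, and logarithmically many patterns suffice to exhibit it.

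\begin{theorem}
\label{additive}
Let $0<p<1/\delta$. There are constants $c,C>0$, depending only on $f$ and $p$, with the following property. For every $0<\gamma\le1$ there is a sequence of at most $C\ln(e/\gamma)$ patterns, of margin at least $\gamma$, on which every additive algorithm that maintains the fraction $f$ ends with
\[
T\ge c\,\gamma^{-p}\,T_{\rm in}\qquad\mbox{and}\qquad\|\vec a\|\ge c\,\gamma^{1-p}\,\|\vec a_{\rm in}\|\enspace.
\]
Here $\vec a_{\rm in}$ and $T_{\rm in}=\|\vec a_{\rm in}\|>0$ are the values of $\vec a$ and $T$ after the first stage.
\end{theorem}
\begin{proof}
Choose an integer $L\ge2$ with $(1-1/L)/\delta>p$. Then choose $0<\varphi<\pi/2$ so small that
\begin{equation}
\label{choice}
\frac{1+2\sigma}{1+\sigma}\ge(\cos\varphi)^{-p}\enspace,\qquad\sigma\equiv\Bigl(1-\frac1L\Bigr)\frac{\tan^2\varphi}{2\delta}\enspace.
\end{equation}
This is possible, as one sees by comparing the terms of order $\varphi^2$. For $1\le l<L$ let $d_l=1-l/L$ and $m_l=\delta/(d_l\tan\varphi)$, an increasing sequence. Let $\beta_j=(1+m_{L-1}^2)^{-1/2}\cos^j\varphi$. Starting from orthonormal vectors $\vec u_0,\vec e_0,\vec e_1,\dots$ define for $j\ge1$
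\[
\vec u_j=\cos\varphi\;\vec u_{j-1}+\sin\varphi\;\vec e_j\enspace,\qquad\vec v_j=-\sin\varphi\;\vec u_{j-1}+\cos\varphi\;\vec e_j\enspace.
\]
The first pattern is $\beta_0\vec u_0+\sqrt{1-\beta_0^2}\,\vec e_0$. It is followed by blocks $j=1,2,\dots$, where block $j$ consists of the patterns
\[
\beta_j(\vec u_j+m_l\vec v_j)\enspace,\qquad l=1,\dots,L-1\enspace,
\]
in this order. All patterns have length at most $1$. Those up to the end of block $j$ satisfy $\vec y\cdot\vec u_j=\beta_j$, and those preceding block $j$ satisfy $\vec y\cdot\vec v_j=-\beta_j\tan\varphi$.

Fix a block $j$, let $T'$ and $T''$ be the values of $T$ before and after it, and consider $D=-\vec a\cdot\vec v_j/\beta_j$. Before the block $D$ equals $D_0=T'\tan\varphi$. Let $D_l$ be its value at the end of the stage of the $l$-th pattern of the block. At that moment $\|\vec a\|\ge\vec a\cdot\vec u_j=\beta_jT$, so (\ref{goal}) applied to that pattern gives $\beta_j^2(T-m_lD_l)>f\beta_j^2T$. Thus
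\[
D_l\le\delta T/m_l\le d_lT''\tan\varphi\enspace.
\]
An update with coefficient $\eta$ during that stage lowers $D$ by at most $\eta m_l$. Hence $T$ grows during the stage by at least $(D_{l-1}-D_l)/m_l$. Summing by parts and using $\sum_ld_l=(L-1)/2$ we obtain
\begin{align*}
T''-T'&\ge\frac{\tan\varphi}{\delta}\sum_{l=1}^{L-1}d_l(D_{l-1}-D_l)\\
&=\frac{\tan\varphi}{\delta}\Bigl(d_1D_0-\frac1L\sum_{l=1}^{L-1}D_l\Bigr)\ge2\sigma T'-\sigma T''\enspace.
\end{align*}
By (\ref{choice}), $T''\ge(\cos\varphi)^{-p}\,T'$.

If $\gamma\le\beta_0$ we stop after block $J$, the largest $J\ge0$ with $\beta_J\ge\gamma$. Then $T\ge(\beta_0/\beta_J)^pT_{\rm in}\ge(\beta_0\cos\varphi)^p\gamma^{-p}T_{\rm in}$. If $\gamma>\beta_0$ the first pattern alone gives the same bound. In both cases $\|\vec a\|\ge\gamma T$. \qed
\end{proof}

An additive algorithm can thus avoid the exponent of Theorem~\ref{phase} only by making its late updates much heavier than its first one. This is the same as shrinking the weights. Indeed, multiplying $\vec a$ by $(1-1/j)^\zeta$ before the $j$-th classical update yields the same directions as using the coefficients $\eta_j=j^\zeta$. Variable shrinking was shown in \cite{PT12} to give any desired fraction of the margin without knowledge of $\gamma$, and shrinking is also used in practice when training is resumed on enlarged data \cite{AA}. What is new in the following theorem is the lower bound, which determines how much of it is needed.

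\begin{theorem}
\label{shrink}
Let $\zeta\ge0$ and $q=2(1+\zeta)(1-f)$. Among additive algorithms whose coefficients satisfy $\eta_1=1$ and $\eta_j\le j^\zeta$, the minimax number of updates needed to maintain the fraction $f$ is $\Theta(K)$ if $q>1$ and $K^{1/q+o(1)}$ if $q\le1$. The threshold therefore moves from $1/2$ to $(1+2\zeta)/(2+2\zeta)$.
\end{theorem}
\begin{proof}
A set of $\lfloor K\rfloor$ orthonormal patterns has margin at least $\gamma$ and requires an update on each pattern. Moreover $T_{\rm in}\ge1$, and $T\le t^{1+\zeta}$ after $t$ updates. So Theorem~\ref{additive} gives $t\ge K^{1/q-o(1)}$.

For $f<1/2$ the upper bound follows from Theorem~\ref{phase}. For $f\ge1/2$ take $\eta_j=j^\zeta$ and $T_j=\eta_1+\dots+\eta_j$, and update whenever $\vec a_t\cdot\vec y\le f\|\vec a_t\|^2/T_t$, as in PDM. Since $\|\vec a_t\|/T_t\ge\gd(S_k)$, convergence implies (\ref{goal}). Bernoulli's inequality gives $\|\vec a_j\|^2\le(T_j/T_{j-1})^{2f}\|\vec a_{j-1}\|^2+\eta_j^2$ for $j\ge2$, and so
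\[
\gamma^2T_t^{2\delta}\le\|\vec a_t\|^2\,T_t^{-2f}\le\sum_{j=1}^t\eta_j^2\,T_j^{-2f}\enspace.
\]
With $T_j\ge j^{1+\zeta}/(1+\zeta)$ this becomes $t^q\le(1+\zeta)^2K\sum_{j=1}^tj^{q-2}$. Hence $t$ is $O(K)$, $O(K\ln K)$ or $O(K^{1/q})$ for $q>1$, $q=1$ or $q<1$, respectively. \qed
\end{proof}

Finally we drop every restriction on the update, to confirm that the task itself has no threshold. Upper bounds of order $K/\delta^2$ are well known in this case \cite{LL,Gen}, and Lemma~\ref{step} gives the exact value.

\begin{theorem}
\label{free}
Consider deterministic algorithms which, without seeing future patterns, end each stage with an arbitrary unit vector obeying {\rm(\ref{goal})}. Let $\nu_1=1$ and $\nu_{k+1}=g(\nu_k)$. The minimax number of stages in which this vector is set or changed equals $\max\{k:\nu_k\ge\gamma\}$, which is asymptotic to $K/(1-f)^2$.
\end{theorem}
\begin{proof}
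For the upper bound keep a point $\vec m$ of the convex hull of the patterns, initially $\vec y_1$, and output its direction. Whenever $\vec m\cdot\vec y\le f\|\vec m\|\Gamma(\vec m,\vec y)$ replace $\vec m$ by the point of the segment nearest to the origin, as in \cite{Gil}. By Lemma~\ref{step}(b) the $k$-th point held has length between $\gamma$ and $\nu_k$, and (\ref{goal}) holds when no replacement is possible.

For the lower bound start with a unit pattern. Suppose that the first $k$ patterns all have inner product $\nu_k$ with a unit vector $\vec u$, and let $\vec h$ be the vector held by the algorithm. Put $c=\nu_{k+1}/\nu_k$ and $\vec u'=c\vec u+\sqrt{1-c^2}\,\vec e$, where the unit vector $\vec e$ is orthogonal to $\vec u$, $\vec h$ and the patterns. Then $c'=\vec h\cdot\vec u'$ satisfies $|c'|\le c<1$. Present the unit pattern
\[
\vec y=\nu_{k+1}\vec u'-\sqrt{\frac{1-\nu_{k+1}^2}{1-c'^2}}\;(\vec h-c'\vec u')\enspace.
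\]
All $k+1$ patterns have inner product $\nu_{k+1}$ with $\vec u'$, while
\[
\vec h\cdot\vec y=\nu_{k+1}c'-\sqrt{(1-\nu_{k+1}^2)(1-c'^2)}\le\nu_{k+1}\Phi(\nu_{k+1},\nu_k)=f\nu_{k+1}\enspace.
\]
So $\vec h$ must change. By (\ref{gid}), $\nu_{k+1}^{-2}-\nu_k^{-2}=1-2fc+f^2\ge\delta^2$. Thus $\nu_k\to0$, $c\to1$ and $\nu_k^{-2}\sim\delta^2k$. \qed
\end{proof}

\section{Conclusions}
We extended Novikoff's theorem, together with its exact converse, from separation to every fraction of the maximum margin. A learner free to choose its hyperplane needs about $K/(1-f)^2$ changes for all $f<1$. A learner bound to the classical update needs about $K/(1-2f)$ updates below $f=1/2$ and of the order of $K^{1/(2-2f)}$ above it, and no misclassification condition can do better. The trade-off achieved by the Margitron is thus the true one in the incremental setting. To exceed one half at a cost linear in $K$, an additive method needs information on the margin, whether given in advance or obtained from a complete training set, or else it must discount its past updates. All our bounds concern the worst case. The exponent is of order at least $1/(1-f)$ already in the plane and takes its full value in dimension $O(\ln K)$, up to an arbitrarily small loss. Its exact value in a fixed dimension remains open.

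\end{document}
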